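# Weak cluster sets of an inertial method for inclusion problems and hybrid multivalued mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** Cholamjiak, Pholasa and Suantai proved weak convergence of an inertial forward–backward method for compact-valued hybrid multivalued mappings satisfying the endpoint condition. We determine what can happen in a Hilbert space when the values are only closed and bounded. Up to a linear isometry, the possible sets of weak cluster points are exactly the nonempty, separable, weakly compact and weakly connected sets. Each occurs for any prescribed admissible weights in $[0,1)$ and any inertial rule with a summable safeguard. The mapping depends on these choices, but its values are discrete sets of arbitrarily small diameter, and the method always selects the unique nearest point. Weak convergence is restored by convex values, or by selecting sufficiently distant points. We also show that, in dimension $2N+1$, no deterministic method improves the order $N^{-1/2}$ of the farthest-point residual after $N$ steps, even when all values are segments.

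**Keywords** Inertial method · Inclusion problem · Hybrid multivalued mapping · Weak cluster set · Demiclosedness · Lower bound

**Mathematics Subject Classification** 47H04 · 47H09 · 47H10 · 47J25

## 1 Introduction

Throughout, $H$ is a real Hilbert space. We write $CB(H)$ for the family of its nonempty closed bounded subsets, $K(H)$ for the compact members of this family, and $d_H$ for the Hausdorff metric. For $T:H\to CB(H)$, put $F(T)=\{p:p\in Tp\}$. The mapping $T$ satisfies *Condition (A)*, also called the endpoint condition, if $Tp=\{p\}$ for every $p\in F(T)$. We call $I-T$ *demiclosed at $0$* if $x_n\rightharpoonup q$ and $d(x_n,Tx_n)\to0$ imply $q\in Tq$. The set of weak cluster points of $\{x_n\}$ is denoted by $\omega_w(x_n)$.

For single-valued nonexpansive mappings, the iteration of Mann (1953) need not converge strongly, as Genel and Lindenstrauss (1975) showed. Its weak convergence rests on demiclosedness. Lami Dozo (1973) extended demiclosedness to compact-valued nonexpansive mappings, and Isiogugu (2013) studied it for other multivalued classes. A multivalued iteration also needs a rule for choosing a point of each value. Shahzad and Zegeye (2009) used nearest points, while Panyanak (2018) used farthest points to approximate endpoints.

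Takahashi (2010) introduced single-valued hybrid mappings. Following Cholamjiak and Cholamjiak (2016), a mapping $T:H\to CB(H)$ is *hybrid* if
$$3d_H(Tx,Ty)^2\le\|x-y\|^2+d(y,Tx)^2+d(x,Ty)^2\qquad(x,y\in H).\tag{1.1}$$
These authors proved that $I-T$ is demiclosed at $0$ when the values are compact.

Now let $A:H\to H$ be $\alpha$-inverse strongly monotone and $B:H\to2^H$ be maximal monotone. Suppose that $S=(A+B)^{-1}(0)\cap F(T)\neq\emptyset$. Using the inertial step of Alvarez and Attouch (2001), Cholamjiak et al. (2018) proposed the method
$$\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=\alpha_ny_n+(1-\alpha_n)w_n,\quad w_n\in Ty_n,\\ x_{n+1}=\beta_nz_n+(1-\beta_n)J_nz_n,\end{cases}\tag{1.2}$$
where $J_n=(I+r_nB)^{-1}(I-r_nA)$, $r_n\in(0,2\alpha)$, $\alpha_n,\beta_n\in[0,1]$ and $0\le\theta_n\le\theta<1$. They assumed:

(i) $\sum_n\theta_n\|x_n-x_{n-1}\|<\infty$;

(ii) $0<\liminf\alpha_n\le\limsup\alpha_n<1$;

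(iii) $\limsup\beta_n<1$;

(iv) $0<\liminf r_n\le\limsup r_n<2\alpha$.

Their Theorem 3.5 gives weak convergence to a point of $S$ for hybrid $T:H\to K(H)$ satisfying Condition (A). Their Theorem 3.6, on the shrinking projection version of (1.2), is stated for $CB(H)$. This raises the question whether Theorem 3.5 also extends to $CB(H)$, at least approximately when the values are very small.

In this work, we show that it does not. Theorem 3.3 produces an arbitrary separable, weakly compact and weakly connected cluster set from a mapping whose values have diameter at most any given $\delta>0$. We know of no earlier example of weak divergence for hybrid multivalued mappings satisfying Condition (A). We then give two hypotheses that can replace compactness. Finally, we verify that the shrinking projection theorem survives the loss of demiclosedness, and we prove a lower bound on the rate of convergence.

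## 2 Preliminaries and lemmas

For points $x,x'$ and nonempty closed bounded sets $V,V'$, put
$$\Phi(x,V;x',V')=3d_H(V,V')^2-\|x-x'\|^2-d(x',V)^2-d(x,V')^2.$$
Thus $T$ is hybrid exactly when $\Phi(x,Tx;x',Tx')\le0$ for all $x,x'$. For sets of the form $\{u\}\times V$ in an orthogonal sum, $\Phi$ is the sum of the corresponding expressions in the two factors.

Expanding the squares gives the following identities.

**Lemma 2.1** *(1) If $g=q-u$ and $g'=q'-u'$, then*
$$\Phi(q,\{u\};q',\{u'\})=-4\langle u-u',g-g'\rangle-\|g-g'\|^2-\|g\|^2-\|g'\|^2.$$
*(2) If $\|k\|=\|k'\|=1$, then $\|sk-s'k'\|^2=(s-s')^2+ss'\|k-k'\|^2$.*

Suppose that $T$ is hybrid and $Tp=\{p\}$. Taking $y=p$ in (1.1) gives
$$3\sup_{w\in Tx}\|w-p\|^2\le2\|x-p\|^2+d(p,Tx)^2.\tag{2.1}$$
In particular, $\|w-p\|\le\|x-p\|$ for all $w\in Tx$.

The next lemma is the part of Cholamjiak et al. (2018, Theorem 3.3) that does not need demiclosedness.

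**Lemma 2.2** *Let $T:H\to CB(H)$ be hybrid and satisfy Condition (A), let $S\ne\emptyset$, and let (i)–(iv) hold for (1.2). Then $\lim\|x_n-p\|$ exists for each $p\in S$. Moreover, $y_n-x_n$, $y_n-w_n$ and $x_{n+1}-x_n$ tend to $0$, and $\omega_w(x_n)\subset(A+B)^{-1}(0)$.*

*Proof* The operator $J_n$ is $2\alpha/(4\alpha-r_n)$-averaged (Bauschke and Combettes 2017, Proposition 26.1). Hence, for $p\in S$,
$$\|x_{n+1}-p\|^2\le\|y_n-p\|^2-\alpha_n(1-\alpha_n)\|y_n-w_n\|^2-(1-\beta_n)\Big(1-\frac{r_n}{2\alpha}\Big)\|z_n-J_nz_n\|^2.\tag{2.2}$$
By (i), $\lim\|x_n-p\|$ exists and $y_n-x_n\to0$. Then (ii)–(iv) give $y_n-w_n\to0$ and $z_n-J_nz_n\to0$, so $x_{n+1}-x_n\to0$.

The vectors $(z_n-J_nz_n)/r_n-Az_n+AJ_nz_n$ belong to $(A+B)J_nz_n$ and tend to $0$. The last assertion follows because $A+B$ is maximal monotone. □

We call a nonempty, separable, weakly compact and weakly connected set a *weak continuum*.

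**Lemma 2.3** *(1) If $\{x_n\}$ is bounded and $x_{n+1}-x_n\to0$, then $\omega_w(x_n)$ is a weak continuum.*

*(2) Every weak continuum $W$ contains a sequence $\{c_j\}_{j\ge0}$ with $c_{j+1}-c_j\rightharpoonup0$ and $\omega_w(c_j)=W$.*

*Proof* We may work in a closed ball of a separable subspace with orthonormal basis $\{e_k\}$. Its weak topology is compact and is given by the metric $\sum_k2^{-k}|\langle x-y,e_k\rangle|$.

For (1), suppose that the cluster set splits into two nonempty compact parts at positive distance. The sequence then crosses the gap infinitely often with steps tending to $0$. This produces a cluster point in neither part.

For (2), connectedness allows any two points of $W$ to be joined by a finite chain in $W$ with steps at most $1/m$. For $m=1,2,\dots$ in turn, follow such a chain through a finite $1/m$-net of $W$. □

Let $X=L^2(\mathbb R)$. Fix a smooth function $\chi\ge0$ of norm one supported in $[0,1]$, and put $\gamma(t)=\chi(\cdot-t)$. The curve $\gamma$ has bounded first and second derivatives, and $\gamma(t)\rightharpoonup0$ as $t\to\infty$. For some $c_*>0$,
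$$\|\gamma(t)+\gamma(t')\|\ge\|\gamma(t)-\gamma(t')\|\ge c_*\min\{|t-t'|,1\}.\tag{2.3}$$
Indeed, $\|\gamma(h)-\gamma(0)\|/h$ is positive and continuous on $(0,1]$ and tends to $\|\chi'\|$ at $0$. Translates at distance at least $1$ are orthogonal.

## 3 Main results

By an *inertial rule* we mean any prescription of $\theta_n\in[0,\theta]$ in terms of $n,x_0,\dots,x_n$ such that $\theta_n\|x_n-x_{n-1}\|\le\omega_n$, where $\theta<1$ and $\sum\omega_n<\infty$. This includes $\theta_n=0$ and the rule of Cholamjiak et al. (2018, Remark 3.7).

Our example is a product of two mappings. The first is linear. Its slowly decaying residual makes (1.1) strict by a margin that will let us prescribe nearest points.

**Lemma 3.1** *Let $\theta\in[0,1)$, and regard $Y=\ell^2(\mathbb N;\mathbb C)$ as a real Hilbert space. There are $p_*\in Y$ and a bounded linear operator $Q$ such that $I-Q$ is injective, $\langle Qp,p-Qp\rangle=0$ for all $p$, and the following holds. If $p_0=p_1=p_*$ and*
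$$\tilde p_n=p_n+\theta_n(p_n-p_{n-1}),\qquad p_{n+1}=\tilde p_n-a_n(I-Q)\tilde p_n,\tag{3.1}$$
*with any $\theta_n\in[0,\theta]$ and $a_n\in[0,1]$, then $\|(I-Q)\tilde p_n\|\ge1/n$ for all $n\ge1$.*

*Proof* For $k\ge1$, put $b_k=(1-\theta)2^{-k}$ and choose $\lambda_k\in\mathbb C$ with
$$\operatorname{Re}\lambda_k=|\lambda_k|^2=(1-\theta)b_k/2.$$
Let $I-Q$ multiply the $k$th coordinate by $\lambda_k$. The first two assertions follow.

Fix $k$, and write $b=b_k$ and $\lambda=\lambda_k$. Let $f_n$ and $\tilde f_n$ be the squared moduli of the $k$th coordinates of $p_n$ and $\tilde p_n$. Suppose that $f_n\ge(1-b)f_{n-1}$, as is true for $n=1$. Since $b\le(1-\theta)/2$, we have $\theta/(1-b)\le1-(1-\theta)/2$. Therefore
$$\tilde f_n\ge(1+\theta_n)f_n-\theta_nf_{n-1}\ge\Big(1-\frac{\theta b}{1-b}\Big)f_n\ge(1-b+|\lambda|^2)f_n.$$
As $|1-a_n\lambda|^2\ge1-|\lambda|^2$, we get $f_{n+1}\ge(1-b)f_n$. By induction, $\tilde f_n\ge(1-b)^nf_1$.

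Let the $k$th coordinate of $p_*$ be $4(1-\theta)^{-1}2^{-(k-1)/2}$. If $2^{k-1}\le n<2^k$, then $(1-b_k)^n\ge1/4$, and so $|\lambda_k|\tilde f_n^{1/2}\ge2^{1-k}\ge1/n$. □

The second mapping has small values. It uses the direction of one component to control a slow rotation of another.

Let $Z$ be a Hilbert space and let $\delta,R>0$. Let $\zeta:[0,\infty)\to Z$ be a $C^2$ curve with $\|\zeta(t)\|=R$ and with bounded first and second derivatives. The operators
$$G_tz=R^{-2}\big(\langle z,\zeta(t)\rangle\zeta'(t)-\langle z,\zeta'(t)\rangle\zeta(t)\big)$$
are skew-adjoint, and $G_t\zeta(t)=\zeta'(t)$. For $0<\varepsilon\le1/4$, put $\eta_t=\varepsilon e^{-2t}$. In $\mathbb R\oplus Z$, define
$$M_t(s,z)=\eta_t(s,z)-\varepsilon e^{-t}(0,G_tz),\qquad \Sigma=\{(s,z):0\le s\le\delta,\ \|z\|\le Rs/\delta\}.$$
The set $\Sigma$ is closed and convex. Given a nonempty closed set $\Lambda\subset[0,\infty)$, put $K=\{\pm\gamma(t):t\in\Lambda\}$. This set is closed by (2.3). Every $\xi\in X$ has a nearest point in $K$, since $|\langle\xi,\gamma(t)\rangle|$ is continuous and tends to $0$.

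For $x=(\xi,z)\in X\oplus Z$, make the following definitions.

- Put $q=(\|\xi\|,z)$ and $v=P_\Sigma q$, and let $s$ be the first coordinate of $v$.
- Write $\xi=\|\xi\|\hat\xi$ with $\|\hat\xi\|=1$, and choose a point $\pm\gamma(\tau)$ of $K$ nearest to $\hat\xi$.
- Call $x$ *active* if $\|\xi\|\ge s/2$. Put $m=M_\tau v$ if $x$ is active, and $m=0$ otherwise.
- Write $u=v-m=(\sigma,\bar z)$, so that $3s/4\le\sigma\le s$.

Finally, set
$$Ux=\sigma K\times\{\bar z\}.\tag{3.2}$$

**Lemma 3.2** *There is $\varepsilon_0>0$, independent of $\Lambda$, such that for $\varepsilon\le\varepsilon_0$ the mapping $U$ is hybrid, $F(U)=\{0\}$ and $U0=\{0\}$.*

*Proof* Here $C$ denotes constants depending only on $\gamma$, $\zeta$ and $\delta$. For all $t,t'\ge0$, with $\rho=\|\gamma(t)-\gamma(t')\|$, we have
$$\langle M_tv,v\rangle=\eta_t\|v\|^2,\qquad\|M_t\|\le C\sqrt{\varepsilon\eta_t},\qquad\|M_t-M_{t'}\|\le C\big(\sqrt{\varepsilon\eta_t}\,\rho+\varepsilon\rho^2\big).\tag{3.3}$$
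For the last bound, combine (2.3) with $\|dM_t/dt\|\le C\varepsilon e^{-t}$ if $|t-t'|\le1$, and with $\|M_t\|+\|M_{t'}\|\le C\varepsilon$ otherwise.

Take two points $x,x'$. Mark the quantities belonging to $x'$ with primes, and write $\Delta v=v-v'$, and similarly for other differences. Put $g=q-u$. Lemma 2.1(2) gives $d_H(Ux,Ux')=\|\Delta u\|$ and
$$\Phi(x,Ux;x',Ux')=\Phi(q,\{u\};q',\{u'\})-\Theta,$$
where
$$\Theta=\|\xi\|\|\xi'\|\|\Delta\hat\xi\|^2+\|\xi\|\sigma'd(\hat\xi,K)^2+\|\xi'\|\sigma\, d(\hat\xi',K)^2.$$
Firm nonexpansiveness of $P_\Sigma$ yields $\langle\Delta v,\Delta g\rangle\ge\langle\Delta v,\Delta m\rangle$. Also, $4\langle\Delta m,\Delta g\rangle\le4\|\Delta m\|^2+\|\Delta g\|^2$. Hence Lemma 2.1(1) gives
$$\Phi(x,Ux;x',Ux')\le4\Psi-\|g\|^2-\|g'\|^2-\Theta,\qquad\Psi=\|\Delta m\|^2-\langle\Delta v,\Delta m\rangle.\tag{3.4}$$

If neither point is active, then $\Psi=0$. Otherwise, we may assume that $x$ is active. Write $\Delta m=M_\tau\Delta v+f$, where $f=M_\tau v'-m'$. For small $\varepsilon$, (3.3) implies
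$$\Psi\le-\tfrac12\eta_\tau\|\Delta v\|^2+\|f\|\|\Delta v\|+2\|f\|^2.\tag{3.5}$$
Note that $\|v\|\le Cs$ and $\|v'\|\le Cs'$, by the definition of $\Sigma$.

*Case 1: $x'$ is not active.* Then $\|f\|\le C\sqrt{\varepsilon\eta_\tau}\,s'$, and (3.5) gives $\Psi\le C\varepsilon s'^2$. On the other hand, $\|g'\|\ge s'-\|\xi'\|>s'/2$.

*Case 2: both points are active.* By symmetry, assume that $s'\le s$, and put $\rho=\|\gamma(\tau)-\gamma(\tau')\|\le2$. Then
$$\|f\|\le Cs'\big(\sqrt{\varepsilon\eta_\tau}\,\rho+\varepsilon\rho^2\big),\qquad\|\Delta v\|\le Cs.$$
Thus $\|f\|\|\Delta v\|\le\frac12\eta_\tau\|\Delta v\|^2+C\varepsilon ss'\rho^2$, and (3.5) gives $\Psi\le C\varepsilon ss'\rho^2$. By (2.3),
$$\rho\le\|\Delta\hat\xi\|+d(\hat\xi,K)+d(\hat\xi',K).$$
Each of the three coefficients in $\Theta$ is at least $ss'/4$, so $\Theta\ge ss'\rho^2/12$.

In both cases, the bound (3.4) is nonpositive for small $\varepsilon$. Hence $U$ is hybrid.

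Clearly $U0=\{0\}$. If $x\in Ux$, then $q=u$. In particular, $\|\xi\|=\sigma\ge3s/4$, so $x$ is active. Since $0\in\Sigma$,
$$0\le\langle q-v,v\rangle=-\eta_\tau\|v\|^2.$$
Thus $v=0$, and $x=0$. □

**Theorem 3.3** *Let $W$ be a weak continuum in a separable Hilbert space $E$, let $H=E\oplus\ell^2$, and let $\delta>0$. Prescribe a sequence $\{\alpha_n\}\subset[0,1)$ satisfying (ii) and an inertial rule. Then there are a hybrid mapping $T:H\to CB(H)$ and starting points $x_0=x_1$ with the following properties.*

*(a) $F(T)=\{0\}$ and $T0=\{0\}$, so $T$ satisfies Condition (A).*

*(b) Every value of $T$ is at most countable, has no accumulation point in norm, is proximinal, and has diameter at most $\delta$.*

*(c) Run (1.2) with $A=B=0$ and any $\beta_n,r_n$, choosing $w_n\in Ty_n$ nearest to $y_n$. Then each $w_n$ is unique, (i) holds, and $\omega_w(x_n)=W\times\{0\}$.*

*Proof* It suffices to obtain diameter at most $2\delta$. The construction takes five steps.

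**Step 1** *The curve followed by the iterates.* Take $\{c_j\}$ from Lemma 2.3(2), and $R>0$ with $\|c_j\|\le R/2$ for all $j$. Let $\psi:[0,1]\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ near $1$. Define
$$c(t)=c_j+\psi(t-j)(c_{j+1}-c_j)\qquad(j\le t\le j+1).$$
With $Z=E\oplus X$, put
$$\zeta(t)=\Big(c(t),\sqrt{R^2-\|c(t)\|^2}\,\gamma(t)\Big),\qquad\Gamma(t)=(\delta\gamma(t),\zeta(t))\in X\oplus Z.$$
Then $\|\zeta(t)\|=R$, and both curves have bounded first and second derivatives. Since $Y\oplus X\oplus X$ is isometric to $\ell^2$, we identify $H$ with $Y\oplus X\oplus Z$.

**Step 2** *The sequence.* Put $a_n=1-\alpha_n$ and $a=\inf a_n>0$. We shall choose a small $\varepsilon$ and then a large $L$.

Start with $t_0=t_1=0$ and $p_0=p_1=Lp_*$, and put $x_n=(p_n,\Gamma(t_n))$. Given $x_0,\dots,x_n$, obtain $\theta_n$ from the inertial rule. Define $p_{n+1}$ by (3.1), and set
$$\tilde t_n=t_n+\theta_n(t_n-t_{n-1}),\qquad h_n=\varepsilon e^{-\tilde t_n},\qquad t_{n+1}=\tilde t_n+a_nh_n.$$
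The estimates below hold uniformly over all choices of $\theta_n\in[0,\theta]$. Their constants are therefore independent of $L$. The constants implied by $O(\cdot)$ are also independent of $\varepsilon$.

By induction, $0\le t_n-t_{n-1}\le\varepsilon/(1-\theta)$. Hence $h_n\le e^{2\varepsilon/(1-\theta)}h_{n+1}\le2h_{n+1}/(1+\theta)$ for small $\varepsilon$. A second induction gives
$$t_n-t_{n-1}\le\frac{2h_n}{1-\theta}.\tag{3.6}$$
Moreover, $e^{t_{n+1}}\ge e^{\tilde t_n}(1+ah_n)\ge e^{t_n}+a\varepsilon$. Consequently,
$$t_n\to\infty,\qquad h_n\le\frac1{an}.\tag{3.7}$$

Let $y_n=x_n+\theta_n(x_n-x_{n-1})$, and define $w_n=y_n+(x_{n+1}-y_n)/a_n$. Then $x_{n+1}=\alpha_ny_n+(1-\alpha_n)w_n$. These points have the form $y_n=(\tilde p_n,\bar y_n)$ and $w_n=(Q\tilde p_n,\bar w_n)$. Taylor's formula and (3.6) give
$$\bar y_n=\Gamma(\tilde t_n)+O(h_n^2),\qquad\bar w_n=\Gamma(\tilde t_n+h_n)+O(h_n^2).\tag{3.8}$$

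If $j>n$, then $\tilde t_j-\tilde t_n\ge ah_n$ and $h_j\le h_n\le\varepsilon$. By (2.3) and (3.8),
$$\|\bar y_j-\bar y_n\|\ge\delta c_*ah_n-O(h_n^2)>0$$
for small $\varepsilon$. Thus the points $y_n$ are distinct.

**Step 3** *The mapping.* Let $\Lambda=\{\tilde t_n+h_n:n\ge1\}$, and define $U$ by (3.2). The set $\Lambda$ has finitely many points in each bounded interval. Hence $K$ is countable and has no accumulation point. Put $k_n=\gamma(\tilde t_n+h_n)\in K$.

We compute $U\bar y_n=\sigma_nK\times\{\bar z_n\}$. Since $(\delta,\zeta(\tilde t_n))\in\Sigma$, (3.8) shows that the vectors $q$ and $v$ belonging to $\bar y_n$ both equal $(\delta,\zeta(\tilde t_n))+O(h_n^2)$. For small $\varepsilon$, it follows that $\bar y_n$ is active and $\sigma_n\ge\delta/2$.

We also have $\hat\xi=\gamma(\tilde t_n)+O(h_n^2)$ and $\|\hat\xi-k_n\|=O(h_n)$. Thus (2.3) gives $\tau=\tilde t_n+O(h_n)$, and so $\|M_\tau-M_{\tilde t_n}\|=O(h_n^2)$. Using $G_t\zeta(t)=\zeta'(t)$ and $\eta_{\tilde t_n}=h_n^2/\varepsilon$, we find
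$$(\sigma_n,\bar z_n)=\big(\delta,\ \zeta(\tilde t_n)+h_n\zeta'(\tilde t_n)\big)+O(h_n^2/\varepsilon).\tag{3.9}$$

Now fix $\varepsilon\le\varepsilon_0$ small enough for all the preceding requirements. From here on, constants may depend on $\varepsilon$, but not on $L$. Put $e_n=\bar w_n-(\sigma_nk_n,\bar z_n)$. By (3.7)–(3.9), there is $C_1>0$ with
$$\|e_n\|\le C_1/n^2,\qquad\|\bar w_n-\bar y_n\|\le C_1/n.$$
Define
$$K_n=\{k_n\}\cup\Big\{k\in K:\|k-k_n\|\ge\frac{6C_1}{\delta n}\Big\},\qquad V_n=e_n+\big(\sigma_nK_n\times\{\bar z_n\}\big).$$
The set $V_n$ contains $\bar w_n$, and its other points are at distance at least $3C_1/n$ from $\bar w_n$. Therefore $\bar w_n$ is the unique point of $V_n$ nearest to $\bar y_n$.

For $(p,x)\in Y\oplus(X\oplus Z)$, set
$$T(p,x)=\begin{cases}\{Qp\}\times V_n,&(p,x)=y_n\text{ for some }n,\\ \{Qp\}\times Ux,&\text{otherwise.}\end{cases}$$
This is well defined because the $y_n$ are distinct.

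**Step 4** *$T$ is hybrid for a suitable $L$.* Assign to $(p,x)$ the number $\nu=1/n$ if $(p,x)=y_n$, and $\nu=0$ otherwise. The second factor of $T(p,x)$ has the form $V=e+(\sigma\tilde K\times\{\bar z\})$, where
$$Ux=\sigma K\times\{\bar z\},\qquad\|e\|\le C\nu^2,\qquad\tilde K\subset K,\qquad d_H(\tilde K,K)\le C\nu.$$
We claim that, for any two points,
$$\Phi(x,V;x',V')\le C_2(\nu^2+\nu'^2).\tag{3.10}$$

All the sets $V$ and $Ux$ lie in a ball about $0$ whose radius $R_1$ is independent of $L$. If $\|x\|\ge5R_1$, then $d(x,V')^2\ge16R_1^2\ge3d_H(V,V')^2$, and (3.10) holds. The same applies to $x'$.

Otherwise, all distances occurring in $\Phi$ are bounded by a constant. Removing the translations $e,e'$ then changes $\Phi$ by at most $C(\nu^2+\nu'^2)$. For the untranslated sets, Lemma 2.1(2) gives
$$d_H\big(\sigma\tilde K\times\{\bar z\},\sigma'\tilde K'\times\{\bar z'\}\big)^2\le d_H(Ux,Ux')^2+\delta^2d_H(\tilde K,\tilde K')^2.$$
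These sets are contained in $Ux$ and $Ux'$, so their distances from $x'$ and $x$ are at least $d(x',Ux)$ and $d(x,Ux')$. Lemma 3.2 now gives (3.10).

For the first factor, Lemmas 2.1(1) and 3.1 give
$$\Phi(p,\{Qp\};p',\{Qp'\})\le-\|p-Qp\|^2-\|p'-Qp'\|^2\le-L^2(\nu^2+\nu'^2).$$
Since $C_2$ is independent of $L$, we may take $L^2>C_2$. Adding the two factors shows that $T$ is hybrid.

**Step 5** *Properties (a)–(c).* A fixed point $(p,x)$ of $T$ has $p=0$. It is not one of the $y_n$, because $\tilde p_n\ne0$. Thus (a) follows from Lemma 3.2.

In (b), only proximinality of $K_n$ remains to be checked. All but finitely many points of $K$ are orthogonal to $k_n$, so $K_n$ is finite or cofinite in $K$. In the second case, it is a weakly null sequence of unit vectors containing an antipodal pair. Every continuous linear functional therefore attains its supremum on $K_n$, and nearest points exist.

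By Steps 2 and 3, $\{x_n\}$ is the sequence described in (c). The inertial rule gives (i). With $A=B=0$ the parameters $\beta_n,r_n$ play no role, so Lemma 2.2 applies. It shows that $\{p_n\}$ is bounded and $(I-Q)p_n\to0$. Since $I-Q$ is injective, $p_n\rightharpoonup0$.

The two $X$-components of $x_n$ also tend weakly to $0$. Finally, $c(t_n)-c_{\lfloor t_n\rfloor}\rightharpoonup0$, and $\lfloor t_n\rfloor$ tends to infinity through all large integers, by (3.6) and (3.7). Hence $\omega_w(x_n)=W\times\{0\}$. □

Lemmas 2.2 and 2.3(1) give the converse, so we obtain a complete description.

**Corollary 3.4** *Consider all sequences (1.2) in Hilbert spaces for which $T:H\to CB(H)$ is hybrid and satisfies Condition (A), $S\ne\emptyset$, and (i)–(iv) hold. Up to linear isometries, their weak cluster sets are exactly the weak continua. This remains true if one requires nearest-point selections and values of diameter at most a given $\delta>0$.*

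**Example 3.5** Take $W=\{q\}$ with $q\ne0$. Then (1.2) converges weakly to a point that is not a solution, and $I-T$ is not demiclosed at $0$. Taking a circle of large radius shows that the diameter of the cluster set cannot be bounded in terms of the diameters of the values. One may also take $W$ to be the whole unit ball of $E=\ell^2$.

We next show that the example needs both nonconvex values and selections close to $y_n$.

**Theorem 3.6** *Let $T:H\to CB(H)$ be hybrid and satisfy Condition (A), let $S\neq\emptyset$, and let (i)–(iv) hold for (1.2). Assume one of the following:*

*(a) every value of $T$ is convex;*

*(b) $\|y_n-w_n\|\ge\kappa\operatorname{diam}Ty_n$ for all $n$ and some $\kappa>0$.*

*Then $\{x_n\}$ converges weakly to a point of $S$.*

*Proof* We first show that $\operatorname{diam}Ty_n\to0$. Under (b), this follows from Lemma 2.2.

Under (a), fix $p\in S$ and put $\mu_n=\sup_{w\in Ty_n}\|w-p\|$. The parallelogram law gives $d(p,Ty_n)^2\le\mu_n^2-\frac14(\operatorname{diam}Ty_n)^2$. By (2.1) and Lemma 2.2,
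$$(\operatorname{diam}Ty_n)^2\le8\big(\|y_n-p\|^2-\mu_n^2\big)\le8\big(\|y_n-p\|^2-\|w_n-p\|^2\big)\to0.$$

In both cases, $d_H(Ty_n,\{y_n\})\to0$. Suppose that $y_{n_k}\rightharpoonup q$, and let $v\in Tq$. Then (1.1) gives
$$3\|y_{n_k}-v\|^2\le2\|y_{n_k}-q\|^2+\|y_{n_k}-v\|^2+o(1).$$
Since $\|y_{n_k}-v\|^2-\|y_{n_k}-q\|^2\to\|q-v\|^2$, we obtain $v=q$. Together with Lemma 2.2, this shows that $\omega_w(x_n)\subset S$.

For any two cluster points $q,q'$, the limits of $\|x_n-q\|$ and $\|x_n-q'\|$ exist. Hence $\langle x_n,q-q'\rangle$ converges, which forces $q=q'$. □

**Remark 3.7** A selection satisfying (b) with $\kappa=1/3$ always exists. It is a relaxed form of the farthest-point selection of Panyanak (2018).

## 4 Applications and rates of convergence

### 4.1 The shrinking projection method

Cholamjiak et al. (2018) also combined (1.2) with the projection step of Takahashi et al. (2008). Write $v_n$ for the right-hand side of the last line of (1.2), take $C_1=H$, and set
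$$\begin{cases}C_{n+1}=\{z\in C_n:\|v_n-z\|^2\le\|y_n-z\|^2+\theta_n^2\|x_n-x_{n-1}\|^2\},\\ x_{n+1}=P_{C_{n+1}}x_1.\end{cases}\tag{4.1}$$
Their Theorem 3.6 is stated for $CB(H)$ but is deduced from demiclosedness, which Example 3.5 shows can fail. The statement is nevertheless correct.

**Proposition 4.1** *Let $T:H\to CB(H)$ be hybrid and satisfy Condition (A), let $S\ne\emptyset$, and let (i)–(iv) hold. Then (4.1) converges strongly to the point of $S$ nearest to $x_1$.*

*Proof* Inequality (2.2) holds with $v_n$ in place of $x_{n+1}$, so $S$ lies in each of the closed convex sets $C_n$. Thus $\|x_n-x_1\|\le d(x_1,S)$. For $j>n$,
$$\|x_j-x_n\|^2\le\|x_j-x_1\|^2-\|x_n-x_1\|^2.$$
Hence $x_n$ converges strongly to some $q$. By (i) and (4.1), so do $y_n$ and $v_n$. As in Lemma 2.2, we get $w_n\to q$ and $q\in(A+B)^{-1}(0)$.

Since $d_H(Ty_n,Tq)\ge d(w_n,Tq)$, passing to the limit in (1.1) gives $3d(q,Tq)^2\le d(q,Tq)^2$. Therefore $q\in S$. Finally, $\langle x_1-x_n,p-x_n\rangle\le0$ for all $p\in S$. The limit of this inequality shows that $q$ is the unique point of $S$ nearest to $x_1$. □

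For the mappings of Theorem 3.3, the method (4.1) thus converges strongly to $0$, while (1.2) has the prescribed cluster set.

### 4.2 A lower bound on the rate

The proof of Theorem 3.6 rests on the farthest-point residual $\operatorname{res}(x)=\sup_{w\in Tx}\|x-w\|$.

Suppose that $T:H\to K(H)$ is hybrid, $Tp=\{p\}$ and $\|x_1-p\|\le D$. Run (1.2) with $A=B=0$, $\theta_n=0$, $\alpha_n=1/2$ and farthest-point selections. Summing (2.2) gives
$$\min_{n\le N}\operatorname{res}(x_n)\le2D/\sqrt N.\tag{4.2}$$

For single-valued nonexpansive mappings, Halpern's iteration achieves $2D/N$ (Lieder 2021). In contrast, the order in (4.2) cannot be improved. The proof uses the resisting oracle of Nemirovski and Yudin (1983) and a shift operator, as in Park and Ryu (2022).

**Theorem 4.2** *Let $N\ge1$, $D>0$ and $H=\mathbb R^{2N}\oplus\mathbb R$. Consider any deterministic method that starts at $x_1=0$ and computes $x_{n+1}$ from the entire sets $Tx_1,\dots,Tx_n$. There is a hybrid, Hausdorff-nonexpansive mapping $T$, whose values are segments or points, with $F(T)=\{p\}$, $Tp=\{p\}$ and $\|p\|=D$, such that*
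$$\min_{n\le N}\operatorname{res}(x_n)\ge D/\sqrt{3N}.$$

*Proof* Put $\rho=D/\sqrt N$. For orthonormal vectors $e_1,\dots,e_N\in\mathbb R^{2N}$, define
$$V\xi=\rho e_1+\sum_{k<N}\langle\xi,e_k\rangle e_{k+1},\qquad b(\xi)=\frac{|\langle\xi,e_N\rangle-\rho|}{\sqrt3},$$
$$T(\xi,t)=\Big\{\frac{\xi+V\xi}2\Big\}\times[-b(\xi),b(\xi)].$$
Then
$$\|\xi-\xi'\|^2-\|V\xi-V\xi'\|^2\ge3(b(\xi)-b(\xi'))^2.\tag{4.3}$$
By Lemma 2.1(1) and (4.3), the first factor contributes at most $-3(b(\xi)-b(\xi'))^2$ to $\Phi$. The second contributes at most $3(b(\xi)-b(\xi'))^2$. Thus $T$ is hybrid.

Convexity of the squared norm and (4.3) also show that $T$ is nonexpansive. Its only fixed point is $p=(\rho\sum_ke_k,0)$, and $Tp=\{p\}$.

Write $x_n=(\xi_n,t_n)$. Once $x_n$ has been produced, choose a unit vector $e_n$ orthogonal to $e_1,\dots,e_{n-1},\xi_1,\dots,\xi_n$. This is possible for $n\le N$. With these choices, $\xi_n\perp e_k$ for $k\ge n$. Hence $Tx_n$ depends only on $x_n$ and $e_1,\dots,e_n$, and the construction is consistent. For every $n\le N$, we have $\operatorname{res}(x_n)\ge b(\xi_n)=\rho/\sqrt3$. □

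## 5 Conclusion

For hybrid mappings satisfying Condition (A), compactness of the values cannot simply be omitted from the weak convergence theorem for (1.2). Without it, every weak continuum occurs as a cluster set, even with nearest-point selections and arbitrarily small discrete values. Convex values, distant selections, and the shrinking projection step each restore convergence.

The mapping in Theorem 3.3 depends on the prescribed parameters and is not claimed to be continuous. Its infinite values are not weakly closed, and we do not know whether weakly compact nonconvex values suffice for weak convergence. Theorem 4.2 concerns the farthest-point residual and does not determine the optimal rate for $d(x,Tx)$.
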